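# Limits of Financial Adjacency Matrices for Detecting Local Groups from Logarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh and Kim (2024) constructed an adjacency matrix whose edge density vanishes between local groups but not within them. For $p$ assets in groups of size $p^v$, their estimator requires $v<1/5$ and order $p^{8v}\log p$ observations. We determine how small the between-group density of any adjacency matrix can be, with $T\sim\tau\log p$ observations, if the within-group density does not vanish. The model has global factors, one local factor per group, independent Gaussian errors, and local signal-to-noise ratios bounded below by some $s\le1$. Densities are averaged over groups, and the worst case is taken over loadings and variances in a sufficiently large bounded range. For normalized random factors, every $v\in(0,1)$, and all but two values of $\tau$, we find the exact exponent of the optimal density. It has four regimes. In the first, thresholding the factor-adjusted sample correlation is optimal. In the last, all false edges can be avoided. For small $v$, the exponent jumps at the end of the first regime. For i.i.d. Gaussian factors, the same lower bound holds, and we attain it in the first two regimes.

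## 1 Introduction

Asset returns often share local factors as well as global ones. Multi-level factor models describe this structure and support the estimation of large covariance matrices (Choi and Kim, 2023). Since country and industry labels need not match the local factors, the groups may have to be learned from returns (Ando and Bai, 2017).

Oh and Kim (2024) approach this task through the inverse covariance matrix-based financial adjacency matrix (IFAM), which keeps the negative entries of a precision matrix. After thresholding, IFAM has non-vanishing edge density within groups and density $O(s_b/p)$ between groups, where $s_b$ bounds the number of cross-group idiosyncratic links. They obtain this property from data when the groups have size $p^v$, $v<1/5$, and $T\gtrsim p^{8v}\log p$. Their simulations compare IFAM with a thresholded correlation matrix by plotting one density against the other. This raises a question that their theory leaves open: what is the best pair of densities that any method can reach?

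Earlier work addresses other criteria. Zhang et al. (2024) prove consistency of clustering under common and group-specific factors, with polynomially many observations. Bunea et al. (2020) find minimax separation rates, up to constants, for exact recovery in block covariance models. For Gaussian mixtures, Chen and Yang (2021) obtain a sharp exact recovery threshold with at most logarithmically many groups. Carpentier and Verzelen (2026) study when low-degree polynomials can decide whether two observations share a group. Chachamovitz and Weinberger (2026) bound the error exponent for clustering noisy sequences of logarithmic length. The closest work is Romanov, Bendory and Ordentlich (2022), who view random mixture centers as a channel code. They show that the centers can be learned at the labeled rate below channel capacity, and they give a super-linear lower bound above it. None of these results determines the optimal edge density.

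In this paper, we take $T\sim\tau\log p$ and average both densities over groups. We assume one local factor per group, independent Gaussian errors, and a lower bound $s\le1$ on the local signal-to-noise ratios. Loadings and variances are unknown and lie in a sufficiently large bounded range. For normalized random factors, we identify the exponent $\alpha(\tau)$ of the smallest between-group density $p^{-\alpha(\tau)}$ compatible with a non-vanishing within-group density. There are three critical values $\tau_1<\tau_2<\tau_3$, and our bounds match except at $\tau_1$ and $\tau_3$.

- Below $\tau_1$, no method has a better exponent than the thresholded factor-adjusted sample correlation.
- Between $\tau_1$ and $\tau_2$, a strictly better exponent is attainable, although false edges must still outnumber true ones.
- Between $\tau_2$ and $\tau_3$, false edges can be made a vanishing fraction of all edges, but they cannot be eliminated.
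- Above $\tau_3$, they can be eliminated.

When $v$ is small, $\alpha$ is discontinuous at $\tau_1$. For i.i.d. Gaussian factors, we prove the same lower bound and attain it for $\tau\le\tau_2$, $\tau\ne\tau_1$.

Several ideas come from earlier work. The channel-code viewpoint and the search for centers over a net follow Romanov, Bendory and Ordentlich (2022). The cap exponents go back to Shannon (1959), and the third regime involves the erasure exponent of Forney (1968). The lower bound uses a covering argument in the spirit of Wyner (1975) and a Hellinger calculation familiar from sparse mixture detection (Cai and Wu, 2014). Our contribution is the edge density exponent, with matching bounds when the factors, loadings and variances are unknown.

Section 2 gives the model and the two bounds. Section 3 evaluates the critical values, and Section 4 concludes. The appendices contain the calculations, the search algorithm, and the proofs.

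## 2 Optimal between-group edge density

### 2.1 Model setup

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\langle\cdot,\cdot\rangle$ for the inner product. Fix $v\in(0,1)$, $\tau>0$, $s\in(0,1]$, and an integer $r_c\ge1$. All limits are taken as $p\to\infty$ with $T/\log p\to\tau$. There are $J=\lfloor p^{1-v}\rfloor$ groups $G_1,\dots,G_J$, and $m=p/J$.

The return path of asset $i$ is
$$
y_i=\mathbf F_c\,b_i^c+b_i f^{g_i}+u_i\in\mathbb R^T,\qquad i=1,\dots,p. \tag{2.1}
$$
Here $g_i$ is its group, $\mathbf F_c\in\mathbb R^{T\times r_c}$ contains the global factors, and $f^g\in\mathbb R^T$ is the local factor of group $g$. Only $\mathbf Y=(y_1,\dots,y_p)$ is observed.

**Assumption 1.** The errors $u_i\sim N(0,\sigma_i^2\mathbf I_T)$ are independent of each other and of the factors. For a constant $K\ge2$, the parameters belong to the class $\mathcal P(K)$ defined by:

(a) $m/K\le|G_g|\le Km$ for all $g$;

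(b) $1/K\le\sigma_i\le K$, $b_i>0$, and $s\le b_i^2/\sigma_i^2\le K$ for all $i$;

(c) $\|b_i^c\|\le K$ for all $i$, and $p^{-1}\sum_i b_i^cb_i^{c\top}\succeq K^{-1}\mathbf I$.

**Assumption 2.** The factors follow one of two laws.

(N) *Normalized factors.* $\mathbf F_c$ is uniform subject to $\mathbf F_c^\top\mathbf F_c=T\mathbf I$. Given $\mathbf F_c$, the $f^g$ are independent and uniform on $\{f:\mathbf F_c^\top f=0,\ \|f\|^2=T\}$.

(G) *Gaussian factors.* All entries of $\mathbf F_c,f^1,\dots,f^J$ are i.i.d. $N(0,1)$.

*Remark 1.* The two laws give the same covariance matrix of returns. For $r_c=1$, it is the simplified model in Section 2.2 of Oh and Kim (2024). Law (N) imposes in-sample normalization and orthogonality, as is common for identifying latent factors (Ando and Bai, 2017). The condition $s\le1$ restricts only the lower bound on the signal-to-noise ratios. Individual assets may have much stronger signals.

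An adjacency matrix is a symmetric binary matrix $A$ with zero diagonal, computed from $\mathbf Y$ and possibly from independent randomness. Every thresholded estimate of IFAM is an example. Its edge densities are
$$
\mathrm{ED}_w=\frac1J\sum_{g}\frac{\sum_{i,j\in G_g}A_{ij}}{|G_g|^2},\qquad
\mathrm{ED}_b=\frac1J\sum_{g}\frac{\sum_{i\in G_g,\,j\notin G_g}A_{ij}}{|G_g|\,(p-|G_g|)}.
$$

### 2.2 Edge density exponent and lower bound

Let $\rho=\rho_s=\sqrt{s/(1+s)}$, and define
$$
I(x)=-\tfrac12\log(1-x^2),\qquad
\ell(x)=\ell_s(x)=\max_{w>0}\Big\{\sqrt s\,wx-\frac{w^2}2+\log w\Big\}+\frac{1-s}2 .
$$
We take $I^{-1}$ with values in $[0,1)$. Set
$$
C_1=I(\rho)=\tfrac12\log(1+s),\qquad C_2=2C_1-I(\rho^2)=\tfrac12\log(1+2s).
$$
Let $x_*\in(\rho,1)$ solve $\ell(x_*)=(1-v)I(x_*)$, and put
$$
\tau_W=\frac{1-v}{C_2},\qquad \tau_L=\frac{1-v}{\ell(x_*)},\qquad
\tau_1=\max(\tau_W,\tau_L),\qquad \tau_2=\frac{1-v}{C_1}.
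$$
For $\tau\ge\tau_2$, let
$$
x_\tau=I^{-1}\Big(\frac{1-v}\tau\Big),\qquad \Delta(\tau)=C_1-\ell(x_\tau),
$$
and let $\tau_3$ solve $\tau_3\Delta(\tau_3)=1$. Appendix A shows that these quantities are well defined and that $\tau_1<\tau_2<\tau_3$. The edge density exponent is
$$
\alpha(\tau)=
\begin{cases}
\tau I(\rho^2), & 0<\tau<\tau_1,\\
2\tau C_1-(1-v), & \tau_1\le\tau\le\tau_2,\\
1-v+\tau\Delta(\tau), & \tau_2<\tau\le\tau_3,\\
\infty, & \tau>\tau_3.
\end{cases} \tag{2.2}
$$

We first explain (2.2) informally. Once the global factors are removed, two weak assets in one group have correlation near $\rho^2$. Two unrelated assets reach this level with probability about $e^{-TI(\rho^2)}$, which gives the first line.

If the local factor paths were known, we could instead link two assets when both have correlation about $\rho$ or more with a common path. A false link then has probability about $Je^{-2TC_1}$, which is an improvement for $\tau>\tau_W$. The paths are unknown, however, and our search locates them when $\tau>\tau_L$. The second line needs both conditions.

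For $\tau>\tau_2$, the largest spurious correlation $x_\tau$ between an asset and the $J$ paths is below $\rho$. We can then assign most assets to groups and leave ambiguous assets isolated. This gives the third line.

Our first theorem states that no adjacency matrix improves on these three rules.

**Theorem 1.** *Suppose that Assumption 1 and either law in Assumption 2 hold, and let $\tau<\tau_3$. For every $\varepsilon>0$, there is $K=K(\varepsilon,\tau,s,v,r_c)$ such that, for every $\varepsilon_0>0$ and every sequence of adjacency matrices,*
$$
\inf_{\mathcal P(K)}\mathbb P\big(\mathrm{ED}_w\ge\varepsilon_0\ \text{ and }\ \mathrm{ED}_b\le p^{-\alpha(\tau)-\varepsilon}\big)\longrightarrow0 .
$$

For $\tau<\tau_2$ we have $\alpha(\tau)<1-v$. Thus, in the worst case, any matrix that keeps a fixed share of the true edges has polynomially more false edges than true ones. The parameters used in the proof satisfy Assumption 1 of Oh and Kim (2024) with diagonal $\boldsymbol\Sigma_u$, so the bound also applies to their class.

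### 2.3 Attaining the bound from observed data

Let $\widehat\Pi$ be the projection in $\mathbb R^T$ that removes the top $r_c$ left singular vectors of $\mathbf Y$, and let $\hat z_i=\widehat\Pi y_i/\|\widehat\Pi y_i\|$. Then $\langle\hat z_i,\hat z_j\rangle$ is the factor-adjusted sample correlation. Algorithm 1 in Appendix B returns a list $\mathcal L$ of unit vectors that estimate the directions of the local factors. For a small $\delta>0$, define $\widehat A$ as follows.

**Rule 1** ($\tau<\tau_1$). Link $i$ and $j$ if $|\langle\hat z_i,\hat z_j\rangle|\ge\rho^2-\delta$.

**Rule 2** ($\tau_1<\tau\le\tau_2$). Link $i$ and $j$ if some $\hat\theta\in\mathcal L$ satisfies $\min(\langle\hat z_i,\hat\theta\rangle,\langle\hat z_j,\hat\theta\rangle)\ge\rho-2\delta$.

**Rule 3** ($\tau>\tau_2$). Take a maximal subset $\mathcal L_0\subset\mathcal L$ with pairwise distances greater than $2\delta$. Assign $i$ to $\hat\theta\in\mathcal L_0$ if $\langle\hat z_i,\hat\theta\rangle\ge\rho-2\delta$ and $\langle\hat z_i,\hat\theta'\rangle\le x_\tau+3\delta$ for every other $\hat\theta'\in\mathcal L_0$. Discard classes with more than $m\log p$ members. Link all pairs within each remaining class.

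**Theorem 2.** *Suppose that Assumption 1 holds and $\tau\ne\tau_1$. Assume either law (N), or law (G) with $\tau\le\tau_2$. For every $K$ and $\varepsilon>0$, the tuning constants can be chosen, depending only on $(\varepsilon,\tau,s,v,r_c,K)$, so that $\widehat A$ satisfies*
$$
\inf_{\mathcal P(K)}\mathbb P\big(\mathrm{ED}_w\ge1-\varepsilon\ \text{ and }\ \mathrm{ED}_b\le p^{-\alpha(\tau)+\varepsilon}\big)\longrightarrow1,
$$
*where $p^{-\infty}=0$.*

Where both theorems apply, keeping 99% of the true edges costs no more in the exponent than keeping 1%. Rule 1 is the COV benchmark of Oh and Kim (2024), so this benchmark has the optimal exponent below $\tau_1$. Rules 2 and 3 use an exhaustive search, and we do not claim that they are computationally efficient.

*Remark 2.* The first two lines of (2.2) agree at $\tau_W$. Hence $\alpha$ jumps at $\tau_1$ exactly when $\tau_L>\tau_W$. By Lemma 1, this is equivalent to
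$$
v<v_*(s):=1-\frac{C_2}{I(\ell^{-1}(C_2))},
$$
and $v_*(s)>0$. The size of the jump is $C_2(\tau_L-\tau_W)$. The proofs of the two theorems use $s\le1$ only for the lower bound on $(\tau_W,\tau_L)$.

### 2.4 Sample size for the IFAM property

With $s_b=p^\gamma$, Theorem 2 of Oh and Kim (2024) gives a between-group density of $O(p^{\gamma-1})$. For $0\le\gamma<v$, let $\tau^*(\gamma)\in(\tau_2,\tau_3)$ solve $\tau\Delta(\tau)=v-\gamma$. Since $\alpha(\tau)-(1-\gamma)$ has the sign of $\tau-\tau^*(\gamma)$, the two theorems give the following.

**Corollary 1.** *Suppose that Assumption 1 and law (N) hold. Fix $\varepsilon_0\in(0,1)$, $M>0$ and $\gamma\in[0,v)$. Consider the requirement that $\mathrm{ED}_w\ge\varepsilon_0$ and $\mathrm{ED}_b\le Mp^{\gamma-1}$ with probability tending to one, uniformly over $\mathcal P(K)$.*

*(a) If $\tau>\tau^*(\gamma)$, the requirement can be met for every $K$.*

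*(b) If $\tau<\tau^*(\gamma)$, it cannot be met when $K$ is large. This part also holds under law (G).*

*For the requirement $\mathrm{ED}_w\ge\varepsilon_0$ and $\mathrm{ED}_b=0$, the same statements hold with threshold $\tau_3$.*

In this model, the sample size $p^{8v}\log p$ can therefore be lowered to $\tau^*(\gamma)\log p$ to first order, and no further, for every $v\in(0,1)$. Oh and Kim state their property for each group. That property implies the averaged one, so part (b) applies to it. Part (a) concerns the averaged property only.

## 3 Numerical illustration

Table 1 lists the critical values for $s=1$, obtained by solving the equations in Section 2.

*Table 1. Critical values of $T/\log p$ for $s=1$.*

| $v$ | $\tau_W$ | $\tau_L$ | $\tau_2$ | $\tau^*(0)$ | $\tau_3$ |
|---|---|---|---|---|---|
| 0.05 | 1.73 | 2.02 | 2.74 | 2.88 | 5.02 |
| 0.50 | 0.91 | 0.67 | 1.44 | 2.59 | 3.53 |

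Here $v_*(1)\approx0.126$. For $v=0.05$, the optimal density drops at $\tau_1\approx2.02$ from about $p^{-0.29}$ to about $p^{-0.45}$. For $v=0.5$, the exponent is continuous at $\tau_1\approx0.91$ and only its slope changes. These are asymptotic values, not finite-sample recommendations.

## 4 Conclusion

We have determined the optimal exponent of the average between-group edge density, except at two sample-size ratios. The result covers normalized factors, one local factor per group, independent Gaussian errors, and $s\le1$. For Gaussian factors, the exponent above $\tau_2$ remains open, because some realized factor paths are unusually weak. Other open questions are the location of the jump for $s>1$ and matching upper bounds for correlated errors or several local factors per group.

## Appendix A. Exponent calculations

Write $D_s=I-\ell_s$, and omit the subscript when it is the fixed $s$.

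**Lemma 1.** *For every $s>0$, the function $\ell$ is strictly increasing, and the following hold.*

*(a) $D$ is strictly decreasing on $(-1,\rho]$ and strictly increasing on $[\rho,1)$, with $D(\rho)=0$.*

*(b) $\ell/I$ decreases strictly from $1$ to $0$ on $[\rho,1)$.*

*(c) If $s\le1$, there is $x_2\in(\rho,1)$ such that $\ell(x_2)>C_2$ and $2\ell-I$ is increasing on $(-1,x_2]$.*

**Proof of Lemma 1.** The maximizer in the definition of $\ell$ satisfies $w-1/w=\sqrt s\,x$. Hence
$$
\ell(x)=\tfrac12(w^2-1-s)+\log w,\qquad \ell'(x)=\sqrt s\,w>0 .
$$
At $x=\rho$ we have $w=\sqrt{1+s}$, so $\ell(\rho)=C_1$. For $x\le0$ we have $I'\le0<\ell'$. For $x\in(0,1)$, the ratio
$$
q(x)=\frac{\ell'(x)}{I'(x)}=\frac{\sqrt s}2\,(1-x^2)\Big(\sqrt s+\sqrt{s+4/x^2}\Big)
$$
decreases strictly from $\infty$ to $0$, and $q(\rho)=1$. This proves (a).

For $x>\rho$,
$$
\ell(x)=C_1+\int_\rho^x\ell'>q(x)C_1+q(x)\{I(x)-C_1\}=q(x)I(x).
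$$
Thus $(\ell/I)'<0$. Since $\ell$ is bounded and $I(x)\to\infty$ as $x\to1$, (b) follows.

For (c), define $x_2$ by $q(x_2)=1/2$. Then $2\ell-I$ increases up to $x_2$. Let $t=w^2>1$ at $x_2$. We have $(t-1)(1-x_2^2)/x_2^2=1/2$ and $sx_2^2=(t-1)^2/t$, so $s=t-\frac32+\frac1{2t}$. Therefore $s\le1$ implies $t<7/3$, and $h:=1-1/t<4/7<1/\sqrt3$. Moreover, $2\ell(x_2)=h/2+\log t$ and $1+2s=t(1+h^2)$. The inequality $\log(1+u)\le u/\sqrt{1+u}$ for $u\ge0$ gives
$$
2\ell(x_2)-2C_2=\frac h2-\log(1+h^2)\ge\frac h2-\frac{h^2}{\sqrt{1+h^2}}>0.\qquad\blacksquare
$$

By (b), $x_*$ exists and is unique. Since $\ell(x_*)>C_1$ and $C_2>C_1$, we have $\tau_1<\tau_2$. On $[\tau_2,\infty)$, the function $\tau\Delta(\tau)$ increases continuously and strictly from $0$ to $\infty$. This defines $\tau_3$ and $\tau^*(\gamma)$.

Let $\mu$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^n$. Under $\mu$, one coordinate and two coordinates have the respective densities
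$$
e^{o(n)}(1-a^2)^{(n-3)/2}\qquad\text{and}\qquad e^{o(n)}(1-a^2-b^2)^{(n-4)/2}. \tag{A.1}
$$
In particular, $\mu\{z:\langle z,\theta\rangle\ge x\}=e^{-nI(x)+o(n)}$ for $\theta\in\mathbb S$, locally uniformly in $x\in(0,1)$.

**Lemma 2.** *Let $\theta\in\mathbb S$ and $\xi\sim N(0,\mathbf I_n)$. Write $\sqrt{ns'}\,\theta+\xi=\sqrt n\,wz$ with $w>0$ and $z\in\mathbb S$. The following hold locally uniformly in $s'>0$ and $x\in(-1,1)$.*

*(a) With respect to $dw\,\mu(dz)$, the pair $(w,z)$ has density*
$$
c_n\,w^{n-1}\exp\Big\{n\Big[\sqrt{s'}\,w\langle z,\theta\rangle-\frac{w^2}2+\frac{1-s'}2\Big]\Big\},\qquad c_n=e^{o(n)}. \tag{A.2}
$$
*The density of $z$ is $\exp\{n\ell_{s'}(\langle z,\theta\rangle)+o(n)\}$, uniformly in $z$.*

*(b) $\mathbb P(\langle z,\theta\rangle\ge x)=e^{-nD_{s'}(x\vee\rho_{s'})+o(n)}$ and $\mathbb P(\langle z,\theta\rangle\le x)=e^{-nD_{s'}(x\wedge\rho_{s'})+o(n)}$.*

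*(c) The variable $\langle z,\theta\rangle$ is increasing in $s'$ and equals $\rho_{s'}+o_P(1)$. If $\tilde z$ has the same $\theta$, strength $s''$ and independent noise, then $\langle z,\tilde z\rangle=\rho_{s'}\rho_{s''}+o_P(1)$.*

**Proof of Lemma 2.** Polar coordinates give (A.2) with $c_n=2(n/2e)^{n/2}/\Gamma(n/2)$, which is $e^{o(n)}$ by Stirling's formula. The exponent is strictly concave in $w$, and its maximizer stays in a compact subset of $(0,\infty)$. Laplace's method then gives the density of $z$. Integrating this density against (A.1) and using Lemma 1(a) gives (b).

For (c), write $\langle z,\theta\rangle=a/\sqrt{a^2+\|\xi_\perp\|^2}$, where $a=\sqrt{ns'}+\langle\xi,\theta\rangle$ and $\xi_\perp$ is the part of $\xi$ orthogonal to $\theta$. This is increasing in $a$. The limits follow from the law of large numbers. $\blacksquare$

## Appendix B. Factor search algorithm

Around a true factor direction, the nearby members of the group are spread evenly. Around a false direction, they lean toward their own factor. The algorithm tests for this difference. Let $n=T-r_c$.

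**Algorithm 1** (inputs $x\in(0,1)$, $\omega\in(0,1]$, and $\kappa,\eta>0$).

**Step 1.** Retain each asset independently with probability $\omega$. Call the retained set $\mathcal I$.

**Step 2.** Take a finite $T^{-1/4}$-net of the unit sphere in the range of $\widehat\Pi$. For each net point $\hat\theta$, let $\widehat S(\hat\theta)=\{i\in\mathcal I:\langle\hat z_i,\hat\theta\rangle\ge x\}$.

**Step 3.** Put $\hat\theta$ in $\mathcal L$ if some $S\subset\widehat S(\hat\theta)$ satisfies
$$
|S|\ge\max\{e^{\eta n},\,e^{-\eta n}|\widehat S(\hat\theta)|\} \tag{B.1}
$$
and
$$
\#\{i\in S:\langle\hat z_i,e\rangle\ge\kappa\}\le|S|/n^3\quad\text{for every unit vector }e\perp\hat\theta. \tag{B.2}
$$

## Appendix C. Proofs

We write "whp" for "with probability tending to one" and put $R=(1-v)/\tau$. The working dimension $n$ is either $T$ or $T-r_c$, so that $p=e^{n/\tau+o(n)}$ and $J=e^{nR+o(n)}$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\mathbf F_c$.

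We condition on $\mathbf F_c$. We write $\Pi f^g$ (when $n=T-r_c$) or $f^g$ (when $n=T$) as $\sqrt n\,a_g\theta_g$. The directions $\Theta=(\theta_1,\dots,\theta_J)$ are i.i.d. with law $\mu$ and are independent of the $a_g$. Under (N), $a_g^2=T/n$. Under (G), $na_g^2\sim\chi^2_n$.

Call a group *regular* if $|a_g-1|\le n^{-1/4}$. Under (N), all groups are regular for large $p$. Under (G), chi-square tail bounds show that whp all but $o(J)$ groups are regular and all $a_g$ lie in a fixed compact subset of $(0,\infty)$. We condition on such values of $(a_g)$ throughout.

### C.1 Proof of Theorem 1

**The prior.** Let $\zeta>0$ be small, and put $K_1=e^{2/(\zeta\tau)}$. Independently for each asset, draw the following independent variables:

- $g_i$ uniform on $\{1,\dots,J\}$;
- $\log\sigma_i$ with density $\pi(t)=\frac{\zeta n}2e^{-\zeta n|t|}$;
- $\bar b_i$ uniform on $\{K_2,2K_2\}^{r_c}$, and $\chi_i\sim N(0,\mathbf I_{r_c})$.

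Set $b_i=\sqrt s\,\sigma_i$. Under (G), set $b_i^c=\bar b_i$. Under (N), set $b_i^c=\bar b_i+\{(K_1^2-\sigma_i^2)_+/T\}^{1/2}\chi_i$.

Whp, all group sizes lie in $[m/2,2m]$, all $\sigma_i$ lie in $[1/K_1,K_1]$, and $\max_i\|\chi_i\|/\sqrt T$ is bounded by a constant. Choose $K_2$ so large that all global loadings are then at least one. For large $K$, the parameter lies in $\mathcal P(K)$ whp.

Within every group, the empirical second-moment matrix of $(b_i^c,b_i)$ also has eigenvalues bounded away from $0$ and $\infty$ whp, by Hoeffding's inequality and the independence of $\bar b_i$ from the other variables. After the loading columns are normalized, this gives Assumption 1(c) of Oh and Kim (2024). The other parts of their Assumption 1 are immediate.

Let $\mathcal B$ be the event in Theorem 1, intersected with the event that all group sizes lie in $[m/2,2m]$. It suffices to prove that $\mathbb P(\mathcal B)\to0$ under the prior. Let $N_w$ and $N_b$ count the ordered within-group and between-group edges. On $\mathcal B$,
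$$
\varepsilon_0pm/4\le N_w\le2pm,\qquad N_b\le2p^{2-\alpha(\tau)-\varepsilon}. \tag{C.1}
$$

**Removing the global factors.** Under (G), reveal $\mathbf F_c$ and the $b_i^c$, subtract the global component, and take $n=T$.

Under (N), reveal $\mathbf F_c$ and take $n=T-r_c$. Given the labels, variances, factors and $(\Pi u_i)_i$, the vectors $\mathbf F_c^\top y_i/\sqrt T$ are independent and distributed as $\sqrt T\,\bar b_i+N(0,(K_1\vee\sigma_i)^2\mathbf I)$. This law does not depend on the conditioning variables when $\max_i\sigma_i\le K_1$. Up to $o(1)$ in total variation, these vectors are therefore independent randomness.

In both cases, we may regard $A$ as a randomized function of
$$
o_i=\sigma_i\big(\sqrt{ns_{g_i}}\,\theta_{g_i}+\xi_i\big)\in\mathbb R^n,\qquad s_g=sa_g^2,\quad\xi_i\sim N(0,\mathbf I_n).
$$
Write $o=\sqrt n\,e^tz$ with $z\in\mathbb S$, and let $\nu=\pi(t)\,dt\otimes\mu(dz)$. Let $W_g$ be the $\nu$-density of an observation from group $g$, given $\theta_g$. Given $\Theta$, the $o_i$ are i.i.d. with density $\overline W=J^{-1}\sum_gW_g$. Define
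$$
B_g=J^{-1}\sum_{h\ne g}W_h,\qquad M_g(o_1,o_2)=\mathbb E_{\theta_g}\big[W_g(o_1)W_g(o_2)\big].
$$

**Lemma 3.** *For every $\beta>0$, one can choose $\zeta$ so that the following hold for large $n$.*

*(a) $|n^{-1}\log W_g(o)-\ell_{s_g}(\langle z,\theta_g\rangle)|\le\beta$ for all $o$ and $g$. For regular $g$, this also holds with $\ell$ in place of $\ell_{s_g}$.*

*(b) $\mathbb E_{\theta_g}W_g(o)\le e^{\beta n+o(n)}$. Locally uniformly in $\langle z_1,z_2\rangle\in(-1,1)$,*
$$
\max_gM_g(o_1,o_2)\le\exp\{n[I(\langle z_1,z_2\rangle)+2\beta]+o(n)\}.
$$

*(c) If $R>C_1$, there is $c>0$ such that $\mathbb P(B_g(o)<e^{-3\beta n})\le\exp(-e^{cn})$ for every fixed $o$ and $g$.*

**Proof of Lemma 3.** The density $W_g(o)$ is the integral over $w$ of (A.2) multiplied by $\pi(t-\log w)/\pi(t)$. This ratio lies between $e^{-\zeta n|\log w|}$ and $e^{\zeta n|\log w|}$. Adding $\pm\zeta|\log w|$ to the function maximized in $\ell_{s_g}$ changes its maximum by an amount that tends to zero uniformly as $\zeta\to0$. Laplace's method gives (a).

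By Lemma 2(a) and symmetry, $\int e^{n\ell_{s_g}(\langle z,\theta\rangle)}\mu(d\theta)=e^{o(n)}$. This gives the first claim in (b). For the second, $M_g\le e^{2\beta n}k$, where
$$
k=\int\exp\{n\ell_{s_g}(\langle z_1,\theta\rangle)+n\ell_{s_g}(\langle z_2,\theta\rangle)\}\,\mu(d\theta).
$$
The function $k$ depends only on $x=\langle z_1,z_2\rangle$, and $\int k\,\mu(dz_2)=e^{o(n)}$. Also, $\log k$ is $O(n)$-Lipschitz in $z_2$, and hence locally in $x$. Restrict the integral to the band where the inner product is within $n^{-1/2}$ of $x$. This band has measure $e^{-nI(x)+o(n)}$, so $k\le e^{nI(x)+o(n)}$.

For (c), choose $x\in(0,\rho)$ with $D(x)\le\beta$. The number of regular $h\ne g$ with $\langle z,\theta_h\rangle\ge x$ is binomial with mean $Je^{-nI(x)+o(n)}$. This mean is exponentially large because $I(x)<C_1<R$. By Chernoff's bound, the number is at least half its mean, except with probability at most $\exp(-e^{cn})$. Each such $h$ has $W_h(o)\ge e^{n(\ell(x)-\beta)}$. Hence $B_g(o)\ge e^{-2\beta n-o(n)}$. $\blacksquare$

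**Lemma 4.** *Let $\tau<\tau_2$, and let $\beta$ be sufficiently small. Uniformly over $i\ne j$ and over events $\mathcal E$ determined by $o_1,\dots,o_p$ and independent randomness,*
$$
\mathbb P(\mathcal E\mid g_i=g_j)\le o(1)+e^{n(\alpha(\tau)/\tau+10\beta)}\,\mathbb P(\mathcal E).
$$

**Proof of Lemma 4.** By symmetry, take $(i,j)=(1,2)$. Let $P$ be the law of $(\Theta,o_1,\dots,o_p)$, and let $P_g$ be this law given $g_1=g_2=g$. The law given $g_1=g_2$ is $P_*=J^{-1}\sum_gP_g$. Irregular groups have total weight $o(1)$ in this mixture.

*Case 1: $\tau\notin(\tau_W,\tau_L)$.* Here $\alpha(\tau)/\tau=\max\{I(\rho^2),2C_1-R\}$. We have
$$
\frac{dP_*}{dP}=\frac{J^{-1}\sum_hW_h(o_1)W_h(o_2)}{\overline W(o_1)\overline W(o_2)}.
$$
Work under $P_g$ with $g$ regular. Then $\langle z_1,\theta_g\rangle$ and $\langle z_2,\theta_g\rangle$ tend to $\rho$, and $\langle z_1,z_2\rangle$ tends to $\rho^2$, in probability. Moreover, $(o_1,o_2)$ is independent of $(\theta_h)_{h\ne g}$. Lemma 3 gives, whp:

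- the term $h=g$ contributes at most $e^{n(2C_1-R+3\beta)}$ to the numerator;
- the other terms contribute at most $e^{n(I(\rho^2)+3\beta)}$, by Markov's inequality given $(o_1,o_2)$;
- the denominator is at least $e^{-6\beta n}$.

Thus $dP_*/dP\le e^{n(\alpha(\tau)/\tau+10\beta)}$ with $P_*$-probability $1-o(1)$, which proves the claim.

*Case 2: $\tau_W<\tau<\tau_L$.* Here $\alpha(\tau)/\tau=I(\rho^2)$. Under $Q_g$, let $(o_1,o_2)$ have density $M_g$ and be independent of $(\Theta,o_3,\dots,o_p)$, which keeps its law under $P$. Put $Q_*=J^{-1}\sum_gQ_g$. By Lemma 3(b) and (c), with $Q_*$-probability $1-o(1)$,
$$
\frac{dQ_*}{dP}=\frac{J^{-1}\sum_hM_h(o_1,o_2)}{\overline W(o_1)\overline W(o_2)}\le e^{n(I(\rho^2)+10\beta)}.
$$
It remains to show that the laws of $(o_1,\dots,o_p)$ under $P_g$ and $Q_g$ have total variation distance $o(1)$, uniformly over regular $g$.

Let $W_g'$ and $\overline W'$ be obtained by replacing $\theta_g$ with an independent copy. Under both laws, we may draw $o_1,o_2$ from $W_g$. The remaining observations are drawn from $\overline W$ under $P_g$ and from $\overline W'$ under $Q_g$. By convexity and tensorization of the Hellinger distance, the total variation distance is at most $(p\,\mathbb EH^2)^{1/2}$, where
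$$
H^2=\int\Big(\sqrt{B_g+V}-\sqrt{B_g+V'}\Big)^2d\nu,\qquad V=W_g/J,\quad V'=W_g'/J.
$$
The integrand is at most $\min(V,V^2/B_g)+\min(V',V'^2/B_g)$. Since $B_g$ is independent of $V$ and $V'$, Lemma 3(c) gives
$$
\mathbb EH^2\le2e^{3\beta n}\,\mathbb E\int\min(V,V^2)\,d\nu+2\exp(-e^{cn}).
$$

In the present case, $\ell(x_*)<R<C_2$. By Lemma 1(c), there is $x_0\in(x_*,x_2)$ with $\ell(x_0)=R$. Consider
$$
\min\{\ell(x)-R,\ 2\ell(x)-2R\}-I(x).
$$
This function increases for $x\le x_0$ by Lemma 1(c) and decreases for $x\ge x_0$ by Lemma 1(a). Its maximum is $-I(x_0)$. Lemma 3(a) and (A.1) now yield
$$
p\,\mathbb EH^2\le\exp\{n[1/\tau-I(x_0)+5\beta]+o(n)\}+o(1).
$$
Since $x_0>x_*$, Lemma 1(b) gives $R/I(x_0)<1-v$, that is, $I(x_0)>1/\tau$. The bound tends to zero for small $\beta$. $\blacksquare$

**Proof of Theorem 1.** Write $\alpha=\alpha(\tau)$.

*The case $\tau<\tau_2$.* Here $\alpha<1-v$. Decreasing $\varepsilon$ strengthens the claim, so assume $\alpha+\varepsilon<1-v$. Let $A'=A$ if $A$ has at most $3p^{2-\alpha-\varepsilon}$ ordered edges, and let $A'=0$ otherwise. By (C.1), $A'=A$ on $\mathcal B$ for large $p$. Choose $\beta$ as in Lemma 4 with $10\tau\beta<\varepsilon/2$. Then
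$$
\mathbb EN_w(A')=\frac1J\sum_{i\ne j}\mathbb P(A'_{ij}=1\mid g_i=g_j)
\le\frac{o(p^2)+3p^{\alpha+\varepsilon/2}p^{2-\alpha-\varepsilon}}J=o(pm).
$$
Markov's inequality and (C.1) give $\mathbb P(\mathcal B)\to0$.

*The case $\tau_2<\tau<\tau_3$.* Write $\Delta=\Delta(\tau)$. Choose $\beta$ with
$$
R+4\beta<C_1,\qquad\tau(\Delta+4\beta)<1,\qquad4\tau\beta<\varepsilon,
$$
and put $q=e^{-n(\Delta+4\beta)}$. Then $pq\to\infty$.

Given $\Theta$, the observations and $A$, the labels are independent, with posterior probabilities proportional to $W_g(o_i)$. Let $\hat g_i$ be the most probable label, and let $q_i$ be the posterior probability that $g_i\ne\hat g_i$. For an asset in a regular group, whp
$$
|n^{-1}\log W_{g_i}(o_i)-C_1|\le\beta+o(1),\qquad
e^{n(\ell(x_\tau)-2\beta)}\le\sum_{h\ne g_i}W_h(o_i)\le e^{n(R+2\beta)}.
$$
The upper bound on the sum follows from Lemma 3(b) and Markov's inequality. The lower bound holds because, for each fixed $x\in(0,x_\tau)$, we have $I(x)<R$, so whp some regular $h\ne g_i$ has $\langle z_i,\theta_h\rangle\ge x$.

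These bounds imply $\hat g_i=g_i$ and $q\le q_i\le1/4$. Define $S_g=\{i:\hat g_i=g,\ q\le q_i\le1/4\}$. Whp, all but $o(p)$ assets satisfy $i\in S_{g_i}$. Let $A'$ keep the edges of $A$ that lie inside some $S_g$. On $\mathcal B$, outside an event of probability $o(1)$, it has at least $\varepsilon_0pm/5$ ordered edges.

Call $i$ *correct* if $g_i=\hat g_i$. Let $\mathcal V$ be the set of vertices whose $A'$-degree is at least $\varepsilon_0m/10$. The sets $S_g$ and $\mathcal V$ and the matrix $A'$ are fixed under the posterior. Chernoff's bound and a union bound show that whp:

1. every $S_g$ with $|S_g|>4m$ has at least $|S_g|/2$ correct members;
2. at least half of the $A'$-neighbors of every vertex in $\mathcal V$ are correct;
3. if $|\mathcal V|\ge\varepsilon_0p/40$, then at least $q|\mathcal V|/2$ of its vertices are incorrect.

On $\mathcal B$, statement 1 forces $|S_g|\le4m$ for all $g$. Therefore $\varepsilon_0pm/5\le4m|\mathcal V|+\varepsilon_0pm/10$, so $|\mathcal V|\ge\varepsilon_0p/40$. An edge of $A'$ between an incorrect vertex and a correct vertex joins different groups. Statements 2 and 3 thus give
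$$
N_b\ge\varepsilon_0^2\,pmq/1600=p^{2-\alpha-4\tau\beta+o(1)}.
$$
This contradicts (C.1), and hence $\mathbb P(\mathcal B)\to0$.

*The case $\tau=\tau_2$.* The preceding case did not use $s\le1$. Apply it to the subclass in which $s$ is replaced by a slightly larger $s'$. For this subclass, $\tau$ lies in the third regime, and its exponent tends to $1-v=\alpha(\tau_2)$ as $s'\downarrow s$. $\blacksquare$

### C.2 Proof of Theorem 2

All estimates below are uniform over $\mathcal P(K)$. Take $n=T-r_c$, and let $\mathbb S$ be the unit sphere in the range of $\Pi$. The vector $z_i=\Pi y_i/\|\Pi y_i\|$ follows Lemma 2 with direction $\theta_{g_i}$ and strength $s_i=a_{g_i}^2b_i^2/\sigma_i^2$. These strengths lie in a fixed compact subset of $(0,\infty)$, and $s_i\ge s-o(1)$ in regular groups. Each $z_i$ has marginal law $\mu$, different groups are independent, and the $z_i$ are independent given $\Theta$. Put $\epsilon_T=T^{-1/4}$.

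**Lemma 5.** *Whp, $\|\widehat\Pi-\Pi\|\le\epsilon_T$ and $\max_i\|\hat z_i-z_i\|\le\epsilon_T$.*

**Proof of Lemma 5.** We argue before conditioning on $\mathbf F_c$ and $(a_g)$. Write $\mathbf Y=\mathbf F_c\mathbf B_c^\top+\mathbf F_g\mathbf B_g^\top+\mathbf U$. A second-moment bound in Frobenius norm gives
$$
\|\mathbf F_g\|^2=\Big\|\sum_gf^gf^{g\top}\Big\|\le2J+O_P(T\sqrt J)=O_P(J).
$$
Also $\|\mathbf B_g\|^2=O(m)$ and $\|\mathbf U\|=O_P(\sqrt p)$. The last two terms of $\mathbf Y$ thus have norm $O_P(\sqrt p)$. The first term has rank $r_c$, and whp its smallest nonzero singular value is at least $c\sqrt{Tp}$. Wedin's (1972) theorem bounds the distance between the singular projections by a constant times the ratio of these two quantities. Hence $\|\widehat\Pi-\Pi\|=O_P(T^{-1/2})$.

Since $\log p=O(T)$, we have $\max_i\|y_i\|=O_P(\sqrt T)$. The Gaussian small-ball bound $\mathbb P(\|a+\xi\|\le c\sqrt n)\le(c\sqrt e)^n$ gives $\min_i\|\Pi y_i\|\ge c'\sqrt T$ whp. Therefore $\max_i\|\hat z_i-z_i\|=O_P(T^{-1/2})$. $\blacksquare$

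We use the event of Lemma 5 only to compare $\hat z_i$ with $z_i$. All probabilities below are computed for the $z_i$, without conditioning on this event.

**Lemma 6.** *Let $\tau>\tau_L$ and $\delta\in(0,1)$. The inputs of Algorithm 1 can be chosen so that whp:*

*(a) every point of $\mathcal L$ is within $\delta$ of some $\theta_g$;*

*(b) all but $o(J)$ of the $\theta_g$ are within $\delta$ of $\mathcal L$, and if $\tau>\tau_2$, this holds for every regular $g$.*

**Proof of Lemma 6.**

*Step 1: choice of inputs.* We choose $x\ge\rho$ so that, for every sufficiently small $\eta$ and a suitable $\omega$, eventually
$$
\omega p\,e^{-nI(x)}\le e^{-2\eta n},\qquad\omega m\,e^{-nD(x)}\ge e^{2\eta n}. \tag{C.2}
$$
If $\tau>\tau_2$, take $x=\rho$ and $\omega=e^{2\eta n}/m$, and use $R<C_1$.

If $\tau_L<\tau\le\tau_2$, take $\omega=1$. The point $x'=I^{-1}(1/\tau)$ lies in $(\rho,x_*)$, because $I(x_*)=1/\tau_L$. Lemma 1(b) gives $D(x')<v/\tau$. Any $x$ slightly above $x'$ therefore satisfies (C.2).

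To choose $\kappa$, let $c\in[0,1-\delta^2/8]$, and let $s'$ range over the compact set of possible strengths. On the unit disc, define
$$
\phi(a,b)=\ell_{s'}\big(ca+\sqrt{1-c^2}\,b\big)+\tfrac12\log(1-a^2-b^2).
$$
We have $\partial_b\phi>0$ for $b\le0$. Thus the maximum of $\phi$ over $\{a\ge x,\ b\le0\}$ is strictly below its maximum over $\{a\ge x\}$. By continuity and compactness, there are $\kappa,\gamma_0>0$ such that, for all these $(c,s')$,
$$
\max_{a\ge x,\ b\le2\kappa}\phi\le\max_{a\ge x}\phi-2\gamma_0. \tag{C.3}
$$
Fix $\eta<\gamma_0$ small enough for (C.2).

*Step 2: counting bounds.* Whp, each group has between $\omega|G_g|/2$ and $2\omega|G_g|$ retained members. Condition on such an $\mathcal I$. For $H\subset\mathbb S$, let $N_g(H)$ count the retained $i\in G_g$ with $z_i\in H$, and put $\lambda_g(H)=\mathbb E[N_g(H)\mid\Theta]$. Define the caps
$$
H^\pm(\theta)=\{z:\langle z,\theta\rangle\ge x\pm4\epsilon_T\}.
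$$
Fix an $\epsilon_T$-net $\mathcal N$ of $\mathbb S$ with $|\mathcal N|=e^{O(n\log n)}$. By Lemma 5, each candidate $\hat\theta$ is within $3\epsilon_T$ of $\mathcal N$, and each $\theta_g$ is within $3\epsilon_T$ of a candidate. Whenever $\theta\in\mathbb S$ and $\|\theta-\hat\theta\|\le3\epsilon_T$,
$$
\{i\in\mathcal I:z_i\in H^+(\theta)\}\subset\widehat S(\hat\theta)\subset\{i\in\mathcal I:z_i\in H^-(\theta)\}. \tag{C.4}
$$

For fixed $\theta$, the events $\{N_g(H^-(\theta))>0\}$ are independent across $g$. By (C.2), their probabilities sum to at most one. The probability that $n^2$ of them occur is thus at most $1/(n^2)!$. A union bound over $\mathcal N$ shows that whp
$$
\text{every }\widehat S(\hat\theta)\text{ meets at most }n^2\text{ groups.} \tag{C.5}
$$

Given $\Theta$, Chernoff's bounds give
$$
\lambda_g(H)/2-n^2\le N_g(H)\le2\lambda_g(H)+n^2, \tag{C.6}
$$
except with probability at most $2e^{-n^2/4}$. We apply (C.6) to $e^{O(n\log n)}$ pairs $(g,H)$ determined by $\Theta$, so whp it holds for all of them.

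*Step 3: proof of (a).* Suppose that $\hat\theta$ is accepted with a set $S$ but is farther than $\delta$ from every $\theta_g$. Take $\theta\in\mathcal N$ within $3\epsilon_T$ of $\hat\theta$, and write $H^\pm=H^\pm(\theta)$. Then $c_g=\langle\theta,\theta_g\rangle\le1-\delta^2/8$ for all $g$.

Suppose first that $c_g\le0$. For $i\in G_g$, the component of $\Pi y_i/\sigma_i$ along $\theta$ is stochastically smaller than that of pure noise. The norm of the orthogonal component is stochastically larger, and the two components are independent. Hence $\mathbb P(z_i\in H^-\mid\Theta)\le\mu(H^-)$. By (C.2), $\lambda_g(H^-)\le1$, and (C.6) gives $|S\cap G_g|\le2n^2$.

Suppose next that $c_g>0$. Let $e_g$ be the unit vector along $\theta_g-c_g\theta$, and put $H_g=H^-\cap\{\langle z,e_g\rangle\le2\kappa\}$. For $i\in G_g$, Lemma 2(a) and (A.1) show that the density of $(\langle z_i,\theta\rangle,\langle z_i,e_g\rangle)$ has exponent $\phi$, with $(c,s')=(c_g,s_i)$. Laplace's method and (C.3) give $\lambda_g(H_g)\le e^{-\gamma_0n}\lambda_g(H^+)$. By (C.6),
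$$
N_g(H_g)\le4e^{-\gamma_0n}N_g(H^+)+2n^2.
$$
Every $i\in S\cap G_g$ with $z_i\notin H_g$ has $\langle\hat z_i,\hat e_g\rangle\ge\kappa$, where $\hat e_g$ is the normalized projection of $e_g$ onto $\hat\theta^\perp$. By (B.2), there are at most $|S|/n^3$ such assets.

Summing over the at most $n^2$ groups in (C.5) and using (C.4), we obtain
$$
|S|\le|S|/n+4e^{-\gamma_0n}|\widehat S(\hat\theta)|+2n^4.
$$
By (B.1) and $\eta<\gamma_0$, the right side is $o(|S|)$. This contradiction proves (a).

*Step 4: proof of (b).* Let $g$ be regular, and let $\hat\theta$ be a candidate within $3\epsilon_T$ of $\theta_g$. Write $H^\pm=H^\pm(\theta_g)$, and take $S=\{i\in\mathcal I\cap G_g:z_i\in H^+\}$. Then $S\subset\widehat S(\hat\theta)$. Lemma 2, (C.2) and (C.6) give
$$
|S|\ge\lambda_g(H^+)/3\ge\omega m\,e^{-nD(x)-o(n)}\ge e^{\eta n}. \tag{C.7}
$$

To check (B.2), fix an $\epsilon_T$-net of $\mathbb S\cap\theta_g^\perp$ of size $e^{O(n\log n)}$. For each unit $e\perp\hat\theta$, there is a net point $e'$ such that $\langle\hat z_i,e\rangle\ge\kappa$ implies $\langle z_i,e'\rangle\ge\kappa/2$. Given $\theta_g$ and $\langle z_i,\theta_g\rangle$, the orthogonal part of $z_i$ has a uniform direction and norm at most one. Thus
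$$
\lambda_g\big(H^+\cap\{\langle z,e'\rangle\ge\kappa/2\}\big)\le e^{-n\kappa^2/9}\lambda_g(H^+).
$$
By (C.6) and (C.7), the corresponding count is at most $6e^{-n\kappa^2/9}|S|+n^2\le|S|/n^3$.

It remains to show that $|\widehat S(\hat\theta)|\le e^{\eta n}|S|$. If $\tau>\tau_2$, then $D(x)=0$. By (C.5) and (C.7), for every regular $g$,
$$
|\widehat S(\hat\theta)|\le2Kn^2\omega m\le e^{o(n)}|S|.
$$
If $\tau\le\tau_2$, Lemma 2(b) gives $\lambda_g(H^-)\le e^{o(n)}\lambda_g(H^+)$, so $N_g(H^-)\le e^{o(n)}|S|$. Assets outside $G_g$ are independent of $\theta_g$. By (C.2), the probability that any of them lies in $H^-$ is at most $e^{-\eta n}$. By Markov's inequality, whp this occurs for only $o(J)$ groups. For all other regular groups, (C.4) gives the required bound. $\blacksquare$

**Proof of Theorem 2.** Group sizes are comparable, so $\mathrm{ED}_b=O(N_b/p^2)$, where $N_b$ counts ordered between-group edges. Likewise, $\mathrm{ED}_w\to1$ if only $o(pm)$ within-group pairs are missed. In each case, we bound an expectation, apply Markov's inequality, and take $\delta$ small in terms of $\varepsilon$.

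*Rule 1.* By Lemma 2(c), a pair in a regular group has $\langle z_i,z_j\rangle\ge\rho^2-\delta/2$ whp. Hence $\mathrm{ED}_w\to1$ in probability. A linked pair from different groups has $|\langle z_i,z_j\rangle|\ge\rho^2-2\delta$. This event has probability $e^{-nI(\rho^2-2\delta)+o(n)}$, which gives the first line of (2.2).

*Rule 2.* By Lemmas 2(c) and 6(b), $\mathrm{ED}_w\to1$ in probability. By Lemma 6(a), a link between $i$ and $j$ implies that, for some $g$, both $\langle z_i,\theta_g\rangle$ and $\langle z_j,\theta_g\rangle$ are at least $\rho-4\delta$.

Let $q=e^{-nI(\rho-4\delta)+o(n)}$ be the measure of the corresponding cap, and suppose that $g_i\ne g_j$. Each $g\notin\{g_i,g_j\}$ contributes probability $q^2$. Each of the other two groups contributes at most $q$. Since $R\ge C_1$, eventually $Jq\ge1$, so the total is at most $3Jq^2$. This gives the second line of (2.2).

*Rule 3.* Under (N), every group is regular. A union bound gives $\max_{g\ne h}\langle\theta_g,\theta_h\rangle\le I^{-1}(3R)$ whp, so the directions are separated by a constant $d>0$. Take $\delta<d/4$ with $x_\tau+9\delta<\rho$. By Lemma 6, $\mathcal L_0$ consists of exactly one point within $\delta$ of each $\theta_g$.

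For each asset, whp $\langle z_i,\theta_{g_i}\rangle\ge\rho-\delta/2$ and $\max_{h\ne g_i}\langle z_i,\theta_h\rangle\le x_\tau+\delta$. Thus all but $o_P(p)$ assets are assigned correctly.

A wrong assignment requires both $\langle z_i,\theta_{g_i}\rangle\le x_\tau+5\delta$ and $\langle z_i,\theta_h\rangle\ge\rho-4\delta$ for some $h\ne g_i$. The other directions are independent of $(z_i,\theta_{g_i})$. By Lemma 2, the probability of this event is at most
$$
\exp\{-n[D(x_\tau+5\delta)+I(\rho-4\delta)-R]+o(n)\}.
$$
Since $I(x_\tau)=R$, the bracket tends to $\Delta(\tau)>0$ as $\delta\to0$. For small $\delta$, the number $N$ of wrong assignments is therefore at most $p^{1-\tau\Delta(\tau)+\varepsilon/2}$ whp, and $N=o_P(p)$.

At least half of every discarded class is wrongly assigned, so at most $2N$ assets are discarded. Hence $\mathrm{ED}_w\to1$ in probability. Every false edge has a wrongly assigned endpoint, so $N_b\le2Nm\log p$. This gives the third line of (2.2).

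Finally, if $\tau>\tau_3$, then $\tau\Delta(\tau)>1$. For small $\delta$, the union bound gives $N=0$ whp, and so $\mathrm{ED}_b=0$. $\blacksquare$
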